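# Exact linear delay models of an $N$-level atom under coherent feedback: lower bounds and constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a linear time-delay system must be to reproduce exactly the dynamics of an $N$-level ladder atom in a cavity with a wide-band waveguide feedback loop. The atom starts from its highest level, and the quantity to be reproduced is its survival amplitude during $m$ round trips. Ding and Zhang modeled this network by an $N$-dimensional system with one delay. We prove that for $N\ge3$, any nonzero couplings and all but countably many feedback phases, every linear model with this one delay needs dimension at least $\lfloor m/2\rfloor$. Hence none is exact for all times. For each $N\ge6$ and almost all couplings, detunings, delays and phases, the least dimension has the exact order $m^{N(N-3)/2}$. This lower bound allows delays at all multiples of the round-trip time, while the matching construction uses only one. For $N=3$ the single-delay bounds also match, and for $N=4,5$ they differ by a factor of order $m$.

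## I. Introduction

In coherent feedback, a quantum system is regulated by a quantum signal without measurement [2]. A waveguide that returns the photons emitted by an atom or a cavity is a simple feedback channel of this kind, and its length sets the delay. With one excitation in the network, the atomic and cavity amplitudes obey a closed linear delay equation [3]–[5]. The theory of linear time-delay systems then applies directly.

Ding and Zhang [1] extended this approach to a ladder atom that can emit $N-1$ photons. They described the $N$ amplitudes with an empty waveguide by a system $\dot X=A(t)X+BX(t-\tau)$, and studied photon generation through its stability. Their derivation sets to zero the terms in which the atom and cavity exchange an excitation while a photon is in the loop. One may hope to recover these terms by adding finitely many variables. The continuum of waveguide modes does not by itself rule this out, since a delay equation already has an infinite-dimensional memory.

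Known treatments of several excitations use larger objects. The closest to this paper is Grimsmo's representation by a cascade of copies of the system, whose dimension is exponential in the number of round trips [6]. Others use matrix product states [7], a delay partial differential equation [8], or a hierarchy of integral equations [9]. For a three-level emitter, an exact solution by convolutions of one-photon functions was obtained recently [10]. Rank arguments have given lower bounds for Gaussian reservoirs that imitate Kerr feedback [11] and for quantum filters [12]. We know of no earlier lower bound on the dimension of a delay equation for multi-excitation feedback.

In this paper, we study the least dimension $d_N(m)$ of a linear model with the single delay $\tau$ that gives the survival amplitude exactly on $[0,m\tau]$. We prove three results.

1. For $N\ge3$, all nonzero couplings and all but countably many phases, $d_N(m)\ge\lfloor m/2\rfloor$.
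2. For all parameters, $d_3(m)=O(m)$, and $d_N(m)=O(m^{N(N-3)/2})$ for each $N\ge4$.
3. For almost all parameters, this upper bound is attained in order when $N\ge6$, and up to a factor of order $m$ when $N=4,5$. Delays $2\tau,3\tau,\dots$ do not weaken these lower bounds.

For example, a generic six-level atom requires a dimension of order $m^9$. The growth comes from two trains of circulating photons, one synchronized with the initial time and the other with the observation time. They scatter inelastically from the remaining excitations, and so create new exponents in every round trip. The main work is to show that enough of these exponents survive cancellation.

Section II gives the model and its cascade form. Sections III, IV and V prove the three results in turn, and Section VI concludes. We use units with $\hbar=1$.

## II. Coherent feedback dynamics of an $N$-level atom

Put $M=N-1$, $J=N-3$ and $\nu=N(N-3)/2$. The interaction Hamiltonian is [1, Eq. (28)]
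$$
\tilde H_I=-\sum_{l=1}^{M}\gamma_l\big(e^{-i\delta_lt}\sigma_l^-a^\dagger+\mathrm{h.c.}\big)-\int\big[G(k,t)a^\dagger d_k+\mathrm{h.c.}\big]\,dk. \tag{1}
$$
Here $\sigma_l^-=|l-1\rangle\langle l|$, and $a,d_k$ annihilate cavity and waveguide photons. The couplings $\gamma_l$ and detunings $\delta_l$ are real. As in [1, Appendix A], the waveguide has the wide-band kernel
$$
\int G(k,t)G^*(k,t')\,dk=\kappa\big[2\delta(t-t')-e^{i\phi}\delta(t-t'-\tau)-e^{-i\phi}\delta(t-t'+\tau)\big], \tag{2}
$$
with $\kappa,\tau>0$. Since the carrier frequency $\Delta_0$ is free, the phase $\phi=\Delta_0\tau$ is an independent parameter.

Initially the atom is in level $M$, and the cavity and waveguide are empty. Let $c_0(t)$ be the amplitude of this state.

**Definition 1.** A linear delay model of dimension $d$ is a system
$$
\dot x(t)=\sum_{l\ge0}B_l\,x(t-l\tau),\qquad y(t)=Cx(t), \tag{3}
$$
with constant complex matrices, $x(0)=x_0\in\mathbb C^d$, and $x(t)=0$ for $t<0$. It has a *single delay* if $B_l=0$ for $l\ge2$. We write $d_N^*(m)$ for the least dimension with $y=c_0$ on $[0,m\tau]$, and $d_N(m)\ge d_N^*(m)$ for the least such dimension with a single delay. The matrices may depend on $m$ and on all parameters.

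**Remark 1.** Multiplying $c_0$ by an exponential changes neither dimension. The model in [1, Eq. (34)] is a single-delay model with $d=N$: a diagonal change of variables removes its time dependence, and its delay matrix annihilates its initial history.

### A. Cascade form of the amplitude

Let $|l,j\rangle$ denote atomic level $l$ with $j$ cavity photons. The *sector* $\mathcal H_n$ is spanned by the states with $l+j=n$. We work on $\mathcal H=\bigoplus_{n\le M}\mathcal H_n$, with excitation number $\hat n$, and put $v=|M,0\rangle$. Define
$$
A=\sum_{l=1}^M\big[e_l|l\rangle\langle l|+g_l(\sigma_l^-a^\dagger+\sigma_l^+a)\big],\qquad e_l=\kappa l-i\sum_{j\le l}\delta_j,\quad g_l=i\gamma_l, \tag{4}
$$
and $z=\kappa e^{\kappa\tau+i\phi}$. The block $A_n$ of $A$ on $\mathcal H_n$ is symmetric and tridiagonal. From now on bras denote transposes.

Expand the evolution in the waveguide coupling and apply Wick's theorem with (2). In the rotating frame, the equal-time contractions give the generator $A-\kappa\hat n$. Each delayed contraction has weight $\kappa e^{i\phi}$ and lowers $\hat n$ by one for a time $\tau$. Therefore $c_0(t)=e^{-e_Mt}f(t)$, where
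$$
f(t)=\sum_{Q\ge0}z^Q\!\!\int\limits_{0\le t_1\le\dots\le t_Q\le t-\tau}\!\!\langle v|\,\mathsf T\Big[e^{tA}\prod_{i=1}^Q a^\dagger(t_i+\tau)a(t_i)\Big]|v\rangle\,dt_1\cdots dt_Q. \tag{5}
$$
The symbol $\mathsf T$ inserts the operators at the indicated times into the evolution generated by $A$. The sum is finite, because the loop holds at most $M$ photons. By Remark 1 it suffices to model $f$.

On $k$ copies of $\mathcal H$, define
$$
K_k=\sum_jA^{(j)}+zV,\qquad V=\sum_j a^{(j-1)}a^{\dagger(j)}.
$$
We call the $j$th term of $V$ a *hop* across bond $j$. Define the entire functions
$$
f_k(\theta)=\operatorname{Tr}_{\mathcal H^{\otimes k}}\big[(I\otimes\langle v|)\,e^{\theta K_{k+1}}\,(|v\rangle\otimes I)\,e^{(\tau-\theta)K_k}\big], \tag{6}
$$
and the *echoes* $\psi_0=f_0$, $\psi_k(\theta)=f_k(\theta)-f_{k-1}(\theta+\tau)$. The first assertion below is the amplitude version of Grimsmo's representation [6].

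**Lemma 1.** For $0\le\theta\le\tau$ we have $f(k\tau+\theta)=f_k(\theta)$, and hence $f(t)=\sum_{k\tau\le t}\psi_k(t-k\tau)$. The part of the trace (6) over states with $n$ excitations in total is proportional to $z^{Mk-n}$. Moreover, $\psi_k(\theta)=O(\theta^k)$ as $\theta\to0$.

*Proof.* Let copy $j$ at local time $s$ represent the physical time $j\tau+s$. Copies $0,\dots,k$ evolve for $s\le\theta$, and copies $0,\dots,k-1$ evolve for $\theta\le s\le\tau$. The trace joins the final state of each copy to the initial state of the next. A hop is an emission followed by an absorption a time $\tau$ later, so expanding (6) in $z$ gives (5).

Each hop raises $\sum_jj\hat n^{(j)}$ by one. From $v\otimes\xi$ to $\xi\otimes v$, this sum rises by $Mk-n$ if $\xi$ has $n$ excitations. This gives the power of $z$.

Finally, put $\Xi_k(\theta)=e^{\theta K_{k+1}}(|v\rangle\otimes I)e^{-\theta K_k}$. Its derivatives at zero are obtained by iterating $X\mapsto K_{k+1}X-XK_k$. By induction, the $j$th derivative acts as the identity beyond copy $j$, and its remaining factor is the same for all $k\ge j$. Thus $\Xi_k=\Xi_{k-1}\otimes I+O(\theta^k)$. Substitution in (6) and cyclicity of the trace give $f_k(\theta)=f_{k-1}(\theta+\tau)+O(\theta^k)$. ∎

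## III. Single-delay models with multiple excitations

For $N=2$, a two-dimensional model is exact for all times [5]. A second excitation changes this.

**Proposition 1.** Let $N\ge3$, and fix any nonzero couplings, any detunings and any $\kappa,\tau>0$. For each $m$, all but finitely many $\phi\in[0,2\pi)$ satisfy
$$d_N(m)\ge\lfloor m/2\rfloor .$$
In particular, outside a countable set of phases, no single-delay model reproduces $c_0$ for all times.

*Proof.* The output of a single-delay model is $\sum_{k\tau\le t}y_k(t-k\tau)$. Each $y_k$ is entire, with Laplace transform
$$\hat y_k(s)=C\mathcal R(B_1\mathcal R)^kx_0,\qquad \mathcal R=(s-B_0)^{-1}.$$
If the output equals $f$ on $[0,m\tau]$, comparison on successive intervals gives $y_k=\psi_k$ for $k<m$. The Hankel matrix
$$\big(\hat\psi_{i+j+1}(s)\big)_{0\le i,j<\lfloor m/2\rfloor} \tag{7}$$
then has rank at most $d$, as in classical realization theory [13]. Its determinant is a polynomial in $z$ with coefficients in $\mathbb C(s)$. It suffices to show that this polynomial is nonzero.

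Let $k\ge1$. By Lemma 1, $\psi_k$ has degree at most $Mk$ in $z$. Its coefficient of $z^{Mk}$ is
$$\langle0,\dots,0,v|e^{\theta K_{k+1}}|v,0,\dots,0\rangle\big|_{z=1},$$
where $0$ denotes the empty copy. The shortest paths between these states consist of $M$ atomic emissions, $Mk$ hops and $M$ absorptions. Each contains every $g_l$ exactly twice.

When $g_l=\sqrt l$, these paths describe $M$ independent bosons, each making $k+2$ steps. For general couplings, the leading term in $\theta$ is therefore
$$\frac{\prod_lg_l^2}{M!}\left(\frac{\theta^{k+2}}{(k+2)!}\right)^M.$$
Take the highest power of $z$ in the determinant of (7), and then the leading term as $s\to\infty$. The result is a nonzero multiple of $\det(\rho_{i+j+3})$, where
$$\rho_j=\frac{(Mj)!}{(j!)^M}=M^{Mj}\prod_{l=1}^{M-1}\frac{(l/M)_j}{j!}$$
and $(x)_j$ is the rising factorial.

Thus $\rho_j$ is the $j$th moment of $M^M$ times a product of independent $\mathrm{Beta}(l/M,1-l/M)$ variables. For $M\ge2$ this random variable is positive and has infinite support. Hence $(\rho_{i+j+3})$ is positive definite. ∎

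**Remark 2.** Linearity of the output matters. For a harmonic ladder, $c_0$ is the $M$th power of a one-excitation amplitude, and yet Proposition 1 applies.

## IV. Construction of exact models with one delay

### A. Expansion over dressed states

Call $(e,g)\in\mathbb C^{2M}$ *generic* if its coordinates are algebraically independent over $\mathbb Q$.

**Lemma 2.** At a generic point, the eigenvalues of $A_1,\dots,A_M$ are linearly independent over $\mathbb Q$. The Galois group over $\overline{\mathbb Q}(e,g)$ is transitive on tuples consisting of one eigenvalue from each sector.

*Proof.* See Appendix A. ∎

At a generic point, choose an eigenbasis of $A$ with $\langle\alpha|\alpha'\rangle=\delta_{\alpha\alpha'}$. A *label* $\alpha$ has eigenvalue $\lambda_\alpha$ and sector $n(\alpha)$. For a word or multiset of labels, $\Lambda$ denotes the sum of the eigenvalues. Only the vacuum has eigenvalue zero. By Lemma 2, a signed multiset of given total size is therefore determined by its $\Lambda$.

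A *history* is a sequence $\alpha_0,\beta_1,\alpha_1,\dots,\beta_k,\alpha_k$ with $\sum n(\alpha_j)=M+\sum n(\beta_j)$. The $\alpha_j$ belong to the time intervals of length $\theta$, and the $\beta_j$ to those of length $\tau-\theta$. Its *content* is the pair of multisets $\mathcal A=\{\alpha_j\}$, $\mathcal B=\{\beta_j\}$. Define the flows
$$p_j=\sum_{i\ge j}[n(\alpha_i)-n(\beta_i)],\qquad q_j=\sum_{1\le i\le j}[n(\alpha_{i-1})-n(\beta_i)].$$
They count the photons in the two trains. With $q_0=p_{k+1}=0$,
$$M-n(\beta_j)=p_j+q_j,\qquad M-n(\alpha_j)=q_j+p_{j+1}. \tag{8}$$
A history is *admissible* if, for $1\le j\le k$,

- $p_j\ge0$, and $p_j=0$ implies $\alpha_i=\beta_i$ for all $i\ge j$;
- $q_j\ge0$, and $q_j=0$ implies $\alpha_{i-1}=\beta_i$ for all $i\le j$.

The cascade has repeated eigenvalues. To separate them, set $z=1$ and add $\eta\sum_jj\hat n^{(j)}$, with $\eta\ne0$ small. Write the result as $K^{\rm d}+V$. For a word $\boldsymbol\alpha$, put
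$$\mu(\boldsymbol\alpha)=\sum_jj\,n(\alpha_j),\qquad Z=\big(\Lambda_{\boldsymbol\alpha}+\eta\mu(\boldsymbol\alpha)-K^{\rm d}\big)^{-1}.$$
Since $V$ raises $\mu$ by one, $Z$ is defined wherever it occurs in the finite sums
$$
|R_{\boldsymbol\alpha}\rangle=\sum_{j\ge0}(ZV)^j|\boldsymbol\alpha\rangle,\qquad \langle L_{\boldsymbol\alpha}|=\sum_{j\ge0}\langle\boldsymbol\alpha|(VZ)^j. \tag{9}
$$
These are right and left eigenvectors, and they are biorthogonal. Indeed, words with different $\mu$ have different eigenvalues, while for equal $\mu$ only the terms $j=0$ overlap. Shifting the numbering of the copies does not change (9). Put
$$U_\eta(\boldsymbol\alpha,\boldsymbol\beta)=\langle L_{\boldsymbol\alpha}|v\otimes R_{\boldsymbol\beta}\rangle,$$
and let a bar denote reversal of a word.

**Lemma 3.** At a generic point,
$$
f_k(\theta)=\sum_{\mathcal A,\mathcal B}Y^{\mathcal B}\,e^{(\Lambda_{\mathcal A}-\Lambda_{\mathcal B})\theta}\,\Phi_{\mathcal A\mathcal B}(\theta,\tau-\theta). \tag{10}
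$$
Here $|\mathcal B|=k$, $Y^{\mathcal B}=\prod_{\beta\in\mathcal B}Y_\beta$ with $Y_\beta=z^{M-n(\beta)}e^{\lambda_\beta\tau}$, and
$$
\Phi_{\mathcal A\mathcal B}(\theta,\sigma)=\lim_{\eta\to0}\sum e^{\eta[\mu(\boldsymbol\alpha)\theta+\mu(\boldsymbol\beta)\sigma]}\,U_\eta(\boldsymbol\alpha,\boldsymbol\beta)\,U_{-\eta}(\bar{\boldsymbol\alpha},\bar{\boldsymbol\beta}). \tag{11}
$$
The sum in (11) is over the admissible histories with content $(\mathcal A,\mathcal B)$. Each $\Phi_{\mathcal A\mathcal B}$ is a polynomial of degree at most $Mk$.

*Proof.* Insert the eigenvector expansions of the two perturbed cascades in (6). Transposition followed by reversal of the copies changes $\eta$ to $-\eta$, up to a multiple of the conserved total number. Hence
$$\langle L_{\boldsymbol\beta}\otimes v|R_{\boldsymbol\alpha}\rangle=U_{-\eta}(\bar{\boldsymbol\alpha},\bar{\boldsymbol\beta}).$$
Summing over one content amounts to inserting the Riesz projections for the eigenvalue groups near $\Lambda_{\mathcal A}$ and $\Lambda_{\mathcal B}$. These are analytic at $\eta=0$, so the limit exists. Lemma 1 restores the power of $z$.

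Now give each bond its own coupling. Then $U_\eta$ is a homogeneous polynomial of degree $p_j$ in the coupling of bond $j$, so it vanishes if $p_j<0$. If $p_j=0$, that bond can be removed. The eigenvectors then factorize, and biorthogonality on copies $j,\dots,k$ forces $\alpha_i=\beta_i$ there. The reversed factor gives the conditions on $q_j$.

Finally, each term of (11) contains at most $Mk$ hops, hence at most $Mk$ factors $Z$. Its pole in $\eta$ has order at most $Mk$. Expanding the exponential gives the degree bound. ∎

In an admissible history, we may delete the equal labels $\beta_k,\alpha_k$ if $p_k=0$, and the equal labels $\alpha_0,\beta_1$ if $q_1=0$. Either step preserves admissibility and the *difference* $\mathcal A-\mathcal B$. Repeating them leaves a *core*.

A core either is one label of sector $M$, or has all $p_j,q_j\ge1$. In the latter case, (8) shows that all its labels except the two ends lie in sectors $0,\dots,J$.

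### B. The construction

**Proposition 2.** For every $N\ge3$ there is a constant $C_N$ such that, for all parameters and all $m\ge1$,
$$d_N(m)\le C_N\,m^{\max(1,\nu)}.$$

*Proof.* First let $(e,g)$ be generic. Sectors $0,\dots,J$ contain $(J+1)(J+2)/2=\nu+1$ labels. Fix the two ends of a core with $k<m$. The rest of its difference is an integer vector $(c_\alpha)$ on these labels, with $|c_\alpha|\le m$ and with prescribed values of $\sum c_\alpha$ and $\sum c_\alpha n(\alpha)$. The two constraints are independent when $J\ge1$.

Thus only $O(m^{\max(0,\nu-1)})$ exponents $\Lambda$ occur in $f_0,\dots,f_{m-1}$. By Lemma 3, the polynomial $\Pi(s)=\prod_\Lambda(s-\Lambda)^{Mm}$ satisfies $\Pi(\partial_\theta)f_k=0$ for $k<m$. For nongeneric parameters, approach them by generic ones and pass to a subsequence along which $\Pi$ converges. This gives a monic annihilating polynomial with the same degree bound.

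The same polynomial annihilates the echoes. Since $\psi_k=O(\theta^k)$, the row $(s^{k+1}\hat\psi_k(s))_{k<m}$ is a proper transfer matrix with common denominator $\Pi$. Its observer canonical form has dimension $\deg\Pi$. Drive it from the zero state by
$$\dot\xi_0=0,\quad \xi_0(0)=1,\qquad \dot\xi_k(t)=\xi_{k-1}(t-\tau),\quad\xi_k(0)=0\quad(1\le k<m).$$
As $\hat\xi_k=e^{-sk\tau}s^{-k-1}$, the output is the sum of the first $m$ delayed echoes, which equals $f$ on $[0,m\tau]$. The total dimension is $m+\deg\Pi$. ∎

### C. Example: the three-level atom

For $N=3$, the exponents stay in a fixed finite set, and only their multiplicities grow. Propositions 1 and 2 give $\lfloor m/2\rfloor\le d_3(m)\le C_3m$ for all nonzero couplings and all but countably many phases. This includes the resonant case.

## V. The least dimension for a generic $N$-level atom

In this section $N\ge4$, and we make the following assumption.

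**Assumption 1.** The numbers $\gamma_1,\dots,\gamma_M,\delta_1,\dots,\delta_M$ are algebraically independent over $\mathbb Q(\kappa)$.

For each $\kappa$, this holds for almost all couplings and detunings, and it makes $(e,g)$ generic. It excludes resonant and harmonic ladders.

### A. A rigid family of histories

Call $h(\alpha)=J-n(\alpha)$ the *depth* of a label. Fix a label $\sharp$ of depth $-1$ and a label $\flat$ of depth $0$. A *piece* is one of the following:

- a *single*, which is a label $\alpha\ne\flat$ of depth $0$;
- a *block of type $h$*, for $2\le h\le J$, which is a triple $(\alpha,\beta,\alpha')$ with $h(\beta)=h$ and $\{h(\alpha),h(\alpha')\}=\{\lfloor h/2\rfloor,\lceil h/2\rceil\}$.

A block is *odd* or *even* according to its type. A history of the form
$$\sharp,\ \flat,\ \pi_1,\ \flat,\ \pi_2,\ \dots,\ \flat,\ \pi_s,\ \flat,\ \sharp, \tag{12}$$
with $s\ge0$ pieces $\pi_i$, is admissible. We call it, and its content, *standard*.

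**Lemma 4.** Let $(\mathcal A,\mathcal B)$ be standard. Suppose an admissible history has content $(\mathcal A',\mathcal B')$ with the same difference and the same labels of depth at most $1$. Then
$$\sum_{\beta\in\mathcal B'}\lfloor h(\beta)^2/2\rfloor\ \ge\ \sum_{\beta\in\mathcal B}\lfloor h(\beta)^2/2\rfloor. \tag{13}$$
If equality holds, the history is standard and $|\mathcal B'|=|\mathcal B|$. In particular, every admissible history with standard content is standard.

*Proof.* Consider
$$\mathcal S=\sum_{\alpha\in\mathcal A'}h(\alpha)^2-\sum_{\beta\in\mathcal B'}\lceil h(\beta)^2/2\rceil-2.$$
It vanishes on standard contents, since $\lfloor h/2\rfloor^2+\lceil h/2\rceil^2=\lceil h^2/2\rceil$. As the differences agree, $\mathcal S$ is the left side of (13) minus the right side.

A label common to $\mathcal A'$ and $\mathcal B'$ has depth at least $2$. Each deletion on the way to the core therefore strictly lowers $\mathcal S$. In the core, the two labels $\sharp$ must be the ends. Put $p_j'=p_j-1\ge0$ and $q_j'=q_j-1\ge0$, so that $p_1'=q_k'=0$. By (8),
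$$
\sum_{j=1}^{k-1}h(\alpha_j)^2=\sum_{j=1}^{k-1}(q_j'+p_{j+1}')^2\ \ge\ \sum_{j=1}^k(p_j'^2+q_j'^2)\ \ge\ \sum_{j=1}^k\lceil h(\beta_j)^2/2\rceil .
$$
Thus $\mathcal S\ge0$.

Equality requires that nothing was deleted, that $q_j'p_{j+1}'=0$, and that $|p_j'-q_j'|\le1$. Every $\beta_j$ of depth at most $1$ equals $\flat$. Any other $\beta_j$ has $p_j',q_j'\ge1$. Then $1<j<k$ and $q_{j-1}'=p_{j+1}'=0$. Consequently $\beta_{j-1}=\beta_{j+1}=\flat$, and $(\alpha_{j-1},\beta_j,\alpha_j)$ is a block.

The history is therefore standard. Its length is fixed by the numbers of labels $\flat$ and of singles, which are those of $(\mathcal A,\mathcal B)$. ∎

Call a standard content with $r$ odd blocks *visible* if $\Phi_{\mathcal A\mathcal B}(\theta,\tau-\theta)$ has degree exactly $r$ in $\theta$, with a nonzero leading coefficient independent of $\tau$.

**Lemma 5.** Under Assumption 1, the following hold.

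(a) Every standard content without blocks is visible.

(b) For every integer $\ell\ge1$, at least $\ell^{\nu-1}/\binom J2!$ distinct differences are attained by visible contents with $|\mathcal B|\le5J\ell$. If $N\ge6$, these contents can be chosen to have at least $\ell$ odd blocks.

*Proof.* See Appendix B. ∎

### B. The lower bound

**Proposition 3.** Let $N\ge4$ and let Assumption 1 hold.

(a) For every $\tau>0$, every $\phi$ and every $m\ge2$,
$$d_N^*(m)\ge\binom{m+N-5}{N-3}.$$

(b) There is $c_N>0$ such that, for almost every $(\tau,\phi)$ and all $m\ge1$,
$$d_N^*(m)\ge c_Nm^{\nu}\quad(N\ge6),\qquad d_N^*(m)\ge c_Nm^{\nu-1}\quad(N=4,5).$$

*Proof.* (a) Consider a content without blocks, with $k=|\mathcal B|<m$. Its two multisets are disjoint, so it is the only content of that size with its difference. By Lemmas 2, 3 and 5(a), its exponent occurs in $f_k$. By the method of steps, this exponent is an eigenvalue of $B_0$ in any model of $f$. The contents in question correspond to multisets of at most $m-2$ singles from $J$ labels. There are $\binom{m-2+J}{J}$ of them, and their exponents are distinct.

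(b) We represent the delay by a ring element [14], namely a variable $\zeta$ with $\zeta^m=0$. For a model of dimension $d$, the function $X(\theta)=\sum_{k<m}\zeta^kx(k\tau+\theta)$ solves
$$X'=\Big(\sum_l\zeta^lB_l\Big)X.$$
The solution space has complex dimension $dm$ and is invariant under $\zeta$ and $\partial_\theta$. Write
$$CX=\sum_{k<m}\zeta^kf_k(\theta)=\sum_\Lambda e^{\Lambda\theta}F_\Lambda(\theta,\zeta),$$
with polynomials $F_\Lambda$. Polynomials in $\partial_\theta$ separate the exponents, so
$$dm\ \ge\ \sum_\Lambda\dim\operatorname{span}\{\zeta^j\partial_\theta^iF_\Lambda:\ i,j\ge0\}. \tag{14}$$

Let $(\mathcal A,\mathcal B)$ be visible, with $r$ odd blocks, $k=|\mathcal B|<m$ and exponent $\Lambda$. We claim that its term in (14) is at least $(r+1)(m-k)$ for almost every $(\tau,\phi)$. By (10),
$$F_\Lambda=\sum_{\mathcal A'-\mathcal B'=\mathcal A-\mathcal B}\zeta^{|\mathcal B'|}\,Y^{\mathcal B'}\,\Phi_{\mathcal A'\mathcal B'}(\theta,\tau-\theta).$$

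First regard the $Y_\beta$ as independent variables. Give $Y_\beta$ the weight $\lfloor h(\beta)^2/2\rfloor$ if $h(\beta)\ge2$. Give the other variables a common weight larger than the right side of (13). Every $\mathcal B'$ contains all the labels $\flat$ of $\mathcal B$. If it has a further label of depth at most $1$, it is heavier than $\mathcal B$. Otherwise Lemma 4 applies. Thus $\mathcal B$ has the least weight, and all terms of least weight have $|\mathcal B'|=k$.

The part of least weight is consequently $\zeta^k$ times a polynomial in $\theta$. For generic $Y$ its degree is at least $r$, by visibility. Its derivatives and their multiples by powers of $\zeta$ span at least $(r+1)(m-k)$ dimensions. This part is a limit of rescalings of $F_\Lambda$ and the $Y_\beta$, and rank cannot rise in a limit. Hence the coefficient matrix of the family $\zeta^j\partial_\theta^iF_\Lambda$ has a minor of size $(r+1)(m-k)$ that is a nonzero polynomial in $(\tau,Y)$.

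Now restore the values of $Y_\beta$. A monomial $Y^{\mathcal C}$ becomes
$$\kappa^Qe^{iQ\phi}e^{(\kappa Q+\Lambda_{\mathcal C})\tau},\qquad Q=\sum_{\beta\in\mathcal C}(M-n(\beta)).$$
The pair $(Q,\Lambda_{\mathcal C})$ determines $\mathcal C$ by Lemma 2. The minor is therefore a nonzero real-analytic function of $(\tau,\phi)$, and its zero set is null. This proves the claim. Only countably many such null sets arise.

For $m\ge10J$, apply Lemma 5(b) with $\ell=\lfloor m/(10J)\rfloor$. Then $k\le m/2$, and (14) gives $d\ge\ell^{\nu-1}/(2\binom J2!)$. If $N\ge6$, then $r\ge\ell$, which adds a factor $\ell$. Smaller $m$ are covered by decreasing $c_N$. ∎

**Remark 3.** For $N\ge6$ and the parameters of Proposition 3(b), both $d_N(m)$ and $d_N^*(m)$ have the exact order $m^{N(N-3)/2}$. Part (a) is uniform in $N$. At $m=N-1$ it gives $d_N^*(m)\ge\binom{2N-6}{N-3}\ge2^{N-3}$.

### C. Example: the four-level atom

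For $N=4$ there is one single and there are no blocks. Under Assumption 1, the function $f_k$, for $k\ge1$, contains the exponent
$$2\lambda_\sharp-\lambda_\flat+(k-1)\sqrt{(\kappa-i\delta_1)^2-4\gamma_1^2},$$
where the choice of $\flat$ fixes the sign of the root. Each round trip thus adds a new multiple of the complex vacuum Rabi splitting of the lowest transition. The finite spectrum of $B_0$ cannot contain them all.

## VI. Conclusion

We have studied how far a finite linear delay description of the network in [1] can be made exact. With nonzero couplings and outside countably many phases, a single-delay description for all times exists only for a two-level atom. Over $m$ round trips an exact model always exists. For almost all parameters, its least dimension has order $m$ when $N=3$, and order $m^{N(N-3)/2}$ when $N\ge6$.

For $N=4$ the generic order lies between $m$ and $m^2$, and for $N=5$ between $m^4$ and $m^5$. We have not closed these two gaps. The lower bounds concern exact linear models, and they do not exclude accurate approximations of small dimension.

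## Appendix A. Proof of Lemma 2

Let $\mathbb F_n$ be the algebraic closure of the field generated by the $e_l,g_l$ with $l<n$. It contains the eigenvalues of all lower sectors. Expansion along the row of $|n,0\rangle$ gives
$$\det(x-A_n)=(x-e_n)\chi_1(x)-g_n^2\chi_2(x), \tag{15}$$
where $\chi_1,\chi_2\in\mathbb F_n[x]$ are consecutive principal minors. The roots $x_l$ of $\chi_1$ are simple and are not roots of $\chi_2$. This holds generically because it holds for real Jacobi matrices.

In $\mathbb F_n(e_n)[[g_n^2]]$, the roots of (15) are $e_n+O(g_n^2)$ and
$$x_l+\frac{g_n^2\,\chi_2(x_l)}{\chi_1'(x_l)(x_l-e_n)}+O(g_n^4).$$
Suppose a rational combination of them lies in $\mathbb F_n$. Order zero shows that the first root has coefficient zero. The distinct poles in $e_n$ at order $g_n^2$ show the same for the others. Applying this to the highest sector in a relation proves independence.

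The polynomial (15) is linear in $e_n$ with coprime coefficients. It is therefore irreducible over $\mathbb F_n(e_n,g_n,\dots,e_M,g_M)$. Any of its roots can be moved to any other while the parameters and all lower eigenvalues stay fixed. Doing this for $n=1,2,\dots,M$ proves transitivity. ∎

## Appendix B. Proof of Lemma 5

Any two generic points are related by an isomorphism, over $\overline{\mathbb Q}$, of the algebraic closures of their coordinate fields. It carries labels to labels, and it preserves the vanishing of the coefficients of $\Phi$ and of the weights defined below. We may therefore check nonvanishing at any convenient generic point, including real $(e,g)$. By Lemma 2, we may also choose $\sharp$ and $\flat$ freely. Put $u=|J,0\rangle$.

### 1) Factorization over pieces

For a standard history, split the copies in $U_\eta$ into groups. Copy $0$ carries $v\to\sharp$, and the last copy carries $\flat\to\sharp$. A single occupies one copy, carrying $\flat\to\alpha$. A block occupies two, carrying $\flat\otimes\beta\to\alpha\otimes\alpha'$. The flow between consecutive groups is one.

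For the piece $\pi_i$, let $\Delta_i$ be $\lambda_\alpha-\lambda_\flat$ or $\lambda_\alpha+\lambda_{\alpha'}-\lambda_\beta-\lambda_\flat$, respectively. Put
$$S_i=\Delta_i+\dots+\Delta_s,\qquad S_i'=\Delta_1+\dots+\Delta_i.$$
These sums are nonzero by Lemma 2.

Let $K$ be the perturbed cascade on the group of $\pi_i$. Let $L,R$ be its eigenvectors (9) for the final and initial words, with eigenvalues $\Lambda_L,\Lambda_R$. Use primes for the chain to the right of this group, and put $\omega=\Lambda_{L'}-\Lambda_{R'}$. The subscripts "in" and "out" denote the first and last copy of a group or chain.

Only first order in the connecting bond contributes. The first-order correction of $L\otimes L'$ satisfies
$$L^{(1)}(\Lambda_L+\Lambda_{L'}-K-K')=La_{\rm out}\otimes L'a_{\rm in}^\dagger,$$
and there is a corresponding equation for $R\otimes R'$. Contract these equations with $R'$ and $L'$, respectively. The matrix element of $a_{\rm in}^\dagger$ on the combined chain is then $\mathcal T_i(a_{\rm out})\langle L'|a_{\rm in}^\dagger|R'\rangle$, where
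$$
\mathcal T_i(X)=\langle L|\,X(\Lambda_L+\omega-K)^{-1}a_{\rm in}^\dagger+a_{\rm in}^\dagger(\Lambda_R-\omega-K)^{-1}X\,|R\rangle. \tag{16}
$$

At $\eta=0$ we have $\omega=\lambda_\sharp-\lambda_\flat+S_{i+1}$, with $S_{s+1}=0$. Thus $\Lambda_L+\omega$ has a negative coefficient of $\lambda_\flat$, and $\Lambda_R-\omega$ has a negative coefficient of $\lambda_\sharp$. By Lemma 2, both resolvents are regular at $\eta=0$. Iteration gives
$$U_\eta=T_0T_1\cdots T_s\,\langle\sharp|a^\dagger|\flat\rangle,\qquad T_i=\mathcal T_i(a_{\rm out}). \tag{17}$$
The factor $T_0$ of copy $0$ is obtained in the same way. It is regular, and at $\eta=0$ it equals $\langle\sharp|a(\Lambda_{\mathcal A}-\Lambda_{\mathcal B}-A)^{-1}|v\rangle$.

For a block we rewrite $T_i$. Hops only raise the sector of its second copy, and $L$ is supported where that sector is below $J$. We may therefore truncate the second copy to sectors at most $J$. On it, solve
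$$\omega\hat a+[A,\hat a]=a,$$
with the perturbation included in $A$. The denominators are nonzero at $\eta=0$, because $\omega$ contains $\lambda_\sharp$.

For any $X$, (16) gives $\mathcal T_i(\omega X+[K,X])=\langle L|[X,a_{\rm in}^\dagger]|R\rangle$. This vanishes for $X=I\otimes\hat a$, and hence
$$T_i=\mathcal T_i\big(a\otimes[\hat a,a^\dagger]\big). \tag{18}$$
In (18), only components with the second copy in a sector below $J$ contribute. Those of $R$ are regular at $\eta=0$, since the only resonant word, $(\beta,\flat)$, is not among them.

If $h(\alpha)\le h(\alpha')$, then $L_{\alpha\alpha'}$ is regular as well. Otherwise the first factor $Z$ in (9) has the denominator $\eta$ on the word $(\alpha',\alpha)$, and
$$\lim_{\eta\to0}\eta L_{\alpha\alpha'}=\langle\alpha|a|\alpha'\rangle^2L_{\alpha'\alpha}. \tag{19}$$
Each odd block thus contributes at most one simple pole to the product in (11). With $r$ odd blocks, $\Phi$ has total degree at most $r$. The coefficient of $\theta^r$ in $\Phi(\theta,\tau-\theta)$ is
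$$
\Gamma=\frac1{r!}\sum\big(\mu(\boldsymbol\alpha)-\mu(\boldsymbol\beta)\big)^r\lim_{\eta\to0}\eta^r\,U_\eta(\boldsymbol\alpha,\boldsymbol\beta)\,U_{-\eta}(\bar{\boldsymbol\alpha},\bar{\boldsymbol\beta}). \tag{20}
$$
By Lemma 4, this sum runs over standard histories only. Visibility means $\Gamma\ne0$.

### 2) A strong upper transition

Take real generic parameters with all $g_l>0$. Let $\sharp$ have the largest eigenvalue in its sector, and let $g_{J+1}=E\to\infty$. Sectors up to $J$ do not depend on $E$. We have $\lambda_\sharp=E+O(1)$ and $a|\sharp\rangle\to u/\sqrt2$. The other eigenvalues of $A_{J+1}$ are at distance at least $E-O(1)$ from $\lambda_\sharp$. Therefore
$$a(\lambda_\sharp+S_i-A_{J+1})^{-1}a^\dagger\ \longrightarrow\ \frac{|u\rangle\langle u|}{2S_i}. \tag{21}$$

Expand the resolvents of (16) in hops. Every diagonal resolvent on sectors at most $J$ is $O(1/E)$. Only the first term of (16) survives, with the component $a^\dagger\flat$ on the first copy and no hop, and (21) applies to it. In (18) we also have $E[\hat a,a^\dagger]\to I$ on sectors below $J$. The contributing components of $L$ and $R$ do not depend on $E$.

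At $\eta=0$, we obtain for a single and for a block with $h(\alpha)\le h(\alpha')$, respectively,
$$
T_i\to\frac{\langle u|\flat\rangle}{2S_i}\langle\alpha|u\rangle,\qquad E\,T_i\to\frac{\langle u|\flat\rangle}{2S_i}W(\alpha,\beta,\alpha'), \tag{22}
$$
where
$$W(\alpha,\beta,\alpha')=\langle L_{\alpha\alpha'}|u\otimes\beta\rangle=\langle\alpha\otimes\alpha'|(VZ)^{h(\alpha)}|u\otimes\beta\rangle. \tag{23}$$
For the opposite orientation, the same calculation applies to $\lim_{\eta\to0}\eta T_i$, with $L$ replaced by (19).

The remaining factors are common to all histories of the content, and are nonzero for large $E$. Indeed, $\langle\sharp|a^\dagger|\flat\rangle\to\langle u|\flat\rangle/\sqrt2$, and eigenvectors of a Jacobi matrix have nonzero end components. Also, $\Lambda_{\mathcal A}-\Lambda_{\mathcal B}=2E+O(1)$ exceeds $\lambda_{\max}(A_M)=\sqrt2E+O(1)$. The resolvent in $T_0$ is then entrywise positive, as is the Perron vector $\sharp$. Hence $T_0>0$.

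Now reverse one odd block, starting from the orientation $h(\alpha)<h(\alpha')$. This raises $\mu(\boldsymbol\alpha)$ by one. It also moves the pole from $U_{-\eta}$ to $U_\eta$, which changes only the sign of the limiting residue. The $2^r$ orientations thus give an $r$th finite difference of $x^r$, which cancels the factor $1/r!$ in (20).

After division by a nonzero factor, $\Gamma$ therefore converges to
$$\Sigma=\sum_{(\pi_1,\dots,\pi_s)}\ \prod_{i=1}^s\frac{w(\pi_i)}{S_iS_i'}. \tag{24}$$
The sum is over sequences with the given content and with $h(\alpha)<h(\alpha')$ in every odd block. The weights are
$$
w=\begin{cases}\langle\alpha|u\rangle^2&\text{for a single},\\ W(\alpha,\beta,\alpha')\,W(\alpha',\beta,\alpha)&\text{for an even block},\\ \langle\alpha'|a|\alpha\rangle^2\,W(\alpha,\beta,\alpha')^2&\text{for an odd block}.\end{cases}
$$
It suffices to show that $\Sigma\ne0$ at some real generic point with positive $g_l$.

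### 3) Nonzero weights

Singles have nonzero weight, by the property of end components used above. We claim the same for all odd blocks, and for even blocks with $\alpha=\alpha'$. By Lemma 2, it suffices to check one block of each type at one generic point.

Choose a real generic point with positive $g_l$, close to $e=0$, $g=(1,0,\dots,0)$. There $\lambda_{\max}(A_n)$ is close to $\sqrt n$, so it is strictly concave in $n$. Take all three labels to be Perron vectors.

Each $Z$ in (23) acts on a pair of sectors that has the same sum as $(n(\alpha),n(\alpha'))$ but is less balanced. By concavity, $\lambda_\alpha+\lambda_{\alpha'}$ lies above the spectrum on that pair. So $Z$ is entrywise positive there. Since $V$ maps positive vectors to nonzero nonnegative ones, $W>0$. For odd blocks, $\langle\alpha'|a|\alpha\rangle>0$ as well. This proves the claim.

### 4) Removing the dependence on the order

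Put $e_J=-D$ and $g_J=c\sqrt D$, where $c>0$ is transcendental over the other fixed parameters. Let $D\to\infty$ through generic values. By (15),
$$\det(x-A_J)/D\to\chi_1(x)-c^2\chi_2(x).$$
Thus $J$ eigenvalues of $A_J$ stay bounded. The remaining one is $-D+O(1)$, and we choose it as $\flat$. Then $\Delta_i/D\to1$ for every piece, and
$$D^{-2s}\prod_iS_iS_i'\to(s!)^2,$$
whatever the order of the pieces.

The quantity (23) depends on $e_J,g_J$ only through $a(x-A_J)^{-1}u$, where $x=\lambda_\alpha+\lambda_{\alpha'}-\lambda_\beta\in\mathbb F_J$. By Cramer's rule and $au=0$, this vector is $g_J/\det(x-A_J)$ times a vector independent of $e_J,g_J$. Moreover $\chi_1(x)-c^2\chi_2(x)\ne0$, since $\chi_1,\chi_2$ are coprime and $c$ is transcendental over $\mathbb F_J$. For each block, $Dw$ therefore has a finite limit $w^\infty$, which is nonzero whenever $w$ is. Define
$$P_h(\mathbf x,\mathbf y)=\sum w^\infty(\alpha,\beta,\alpha')\,x_\alpha x_{\alpha'}y_\beta,$$
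summing over the blocks of type $h$ with $h(\alpha)\le h(\alpha')$.

Suppose the content has $r_h$ blocks of type $h$. Divide (24) by the common weights of its singles and multiply by the appropriate power of $D$. The limit is a positive multiple of the coefficient of $\mathbf x^{\mathcal A}\mathbf y^{\mathcal B}$, with only labels of positive depth retained, in
$$\prod_{h=2}^JP_h(\mathbf x,\mathbf y)^{r_h}. \tag{25}$$
If that coefficient is nonzero, choosing $D$ and then $E$ large and generic gives $\Gamma\ne0$. So every monomial of (25), together with any multiset of singles, gives a visible content. The empty product proves part (a).

### 5) Counting the monomials

We use a multivariate form of Hajós's lemma [15]: *if a Laurent polynomial $P$ has a Newton polytope of dimension $n$, then every nonzero multiple of $P^\ell$ has at least $\binom{\ell+n}{n}$ terms.*

This is clear when $n=0$ or $\ell=0$. Otherwise, choose a linear functional on exponents whose minimum on the polytope of $P$ is attained on a facet. The terms of the multiple that minimize this functional form a nonzero multiple of the $\ell$th power of the facet polynomial. By induction there are at least $\binom{\ell+n-1}{n-1}$ of them.

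Next apply the Euler derivation associated with the functional, minus its minimum value on the multiple. This deletes exactly those terms. What remains is a multiple of $P^{\ell-1}$, and it is nonzero because the functional is not constant on the Newton polytope. By induction it has at least $\binom{\ell+n-1}{n}$ terms. Adding the two counts proves the statement.

Now set $y_\beta=x_\beta^{-1}$, so that monomials record differences. Each surviving monomial of (25) comes from at least one visible content. By step 3, the Newton polytope of $P_h$ has among its directions all differences of two labels of depth $h$. That of $P_2$ also has those of depth $1$. The polytope of $P=\prod_hP_h$ therefore has dimension at least $\sum_{n<J}n=\binom J2$. This is also true for $J=1$, where $P=1$.

Choose each $r_h$ in $[\ell,2\ell]$, and the multiplicity of each of the $J$ singles in $[0,\ell]$. There are at least $\ell^{2J-1}$ choices. For each, (25) is a nonzero multiple of $P^\ell$, and so gives at least $\ell^{\binom J2}/\binom J2!$ differences.

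Different choices give different differences. The singles can be read off directly. The numbers $r_J,r_{J-1},\dots,r_2$ can be read off successively from the net number of labels at each depth, since $\lceil h/2\rceil<h$.

Finally, $2J-1+\binom J2=\nu-1$, and
$$|\mathcal B|\le1+J\ell+4(J-1)\ell\le5J\ell.$$
If $N\ge6$, then $J\ge3$ and there are at least $r_3\ge\ell$ odd blocks. This proves part (b). ∎
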